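\documentclass[preprint,sort,compress]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{cited}{Theorem}

\begin{document}

\begin{frontmatter}

\title{How fast oscillations lose synchrony in networks with delayed inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delayed inhibition generates fast oscillations which are uniform across a network. From a small-amplitude expansion and simulations, Roxin and Montbri\'o proposed that these give way to waves exactly when the spatial modulation $J_1$ of the connectivity reaches its mean $J_0$, whatever the transfer function. Here we classify the linear instabilities of uniform oscillations of arbitrary amplitude. We allow any $C^2$ transfer function of positive slope, any fixed delay, any cascade of first-order filters, and any connectivity with a constant negative row sum. The oscillation is assumed linearly stable to uniform perturbations. We reach three conclusions. 1 - A symmetric, purely inhibitory network has at most three instabilities, each occupying one interval of eigenvalues of the connectivity: a bump instability, a period doubling and a phase instability. Stability is never lost through a complex pair of multipliers. 2 - Stability is lost at $J_1=J_0$ if the period increases with the delay, and is regained there if the period decreases. The first case holds near every nondegenerate supercritical onset. The second occurs for a sigmoid with a single inflection point, so the proposal is false in general. 3 - For directed, purely inhibitory networks the stable eigenvalues form one or two connected regions. Behind the classification lies the fact that the Floquet spectrum has the two-to-one property of a Harnack curve.
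\end{abstract}

\end{frontmatter}

\section{Introduction}

Networks dominated by inhibition produce fast collective rhythms, because synaptic and cellular kinetics delay the feedback \cite{brunel99}. A firing-rate equation with an explicit delay reproduces these rhythms, together with the bumps and waves which compete with them when the connectivity has spatial structure \cite{roxin05}. A basic problem is then to decide which patterns of connectivity keep the rhythm synchronous.

Roxin and Montbri\'o \cite{roxin11} addressed this problem on a ring, for a general transfer function $\Phi$, by means of amplitude equations. Their stability boundaries mostly depend on the derivatives of $\Phi$, but one does not. The oscillatory uniform (OU) state gave way to waves on the line $J_1=J_0$, where $J_k$ is the $k$th Fourier coefficient of the connectivity. The same line appeared in their simulations far from onset, and they suggested that it is exact for every $\Phi$ and all parameter values. Their method is limited to small amplitudes, and it leaves several questions open:
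\begin{itemize}
\item Is the line $J_1=J_0$ exact, and if so, why?
\item Which other instabilities can affect an oscillation of finite amplitude? A delay equation has infinitely many Floquet multipliers, and stable and unstable ranges of $J_1$ could conceivably alternate any number of times.
\item What happens when the connections are not symmetric?
\end{itemize}

All three questions concern the master stability function \cite{pecora98}, which gives the growth rate of a perturbation in terms of an eigenvalue of the connectivity. Its shape is known in certain limits. When the coupling delay is much longer than the period, the stable eigenvalues fill a disc \cite{flunkert10}. Closest to our problem is the work of Lipshutz and Lipshutz \cite{lipshutz18}, who treated saturating delayed inhibition as the gain tends to infinity. In that limit the leading multiplier is a quadratic polynomial in the eigenvalue, and the stable region is bounded by one or two Cassini ovals.

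Here we work at arbitrary amplitude and gain, where the oscillation is not known explicitly. We assume that $\Phi$ has positive slope and that the oscillation is linearly stable to uniform perturbations. Our starting point is that a directed ring of identical cells is itself a single feedback loop. The Floquet theory of Mallet-Paret and Sell \cite{mps96a} for such loops, applied to rings of every length, orders all the multipliers which belong to eigenvalues of a given modulus. Combined with a count of zeros, this yields a classification of the instabilities which resembles the oscillation theorem for Hill's equation \cite{magnus66}.

Section \ref{sec:model} introduces the model. Section \ref{sec:spectrum} describes the Floquet spectrum, and section \ref{sec:inst} classifies the instabilities. In section \ref{sec:line} we give the exact criterion at $J_1=J_0$ and show that both of its alternatives occur. The proofs are in the appendices.

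\section{The rate model and its uniform oscillations}
\label{sec:model}

The model of \cite{roxin11} is
\begin{equation}
\dot r=-r+\Phi\big[\mathcal J r(t-D)+I\big],\label{eq:rate}
\end{equation}
where $\mathcal J$ is a convolution on the ring. The input $v=\mathcal Jr(t-D)+I$ obeys the case $n=1$, $\tau_1=1$ of
\begin{equation}
Q(\partial_t)v=\mathcal J\,\Phi\big(v(t-D)\big)+I,\qquad Q(s)=\prod_{i=1}^n(1+\tau_i s).\label{eq:net}
\end{equation}
We study Eq.(\ref{eq:net}) for any $n\ge1$, any $\tau_i>0$ and any $D>0$. For example, $n=3$ describes a membrane time constant together with a synaptic rise and decay. The transfer function is $C^2$ with $\Phi'>0$. The connectivity $\mathcal J$ is a real matrix or a convolution on the ring, not necessarily symmetric, and all its row sums equal $J_0<0$.

A uniform oscillation is a nonconstant periodic solution of
\begin{equation}
Q(\partial_t)p=J_0\Phi\big(p(t-D)\big)+I.\label{eq:ou}
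\end{equation}
We denote its minimal period by $T$.

\subsection{Linear stability analysis}

Write an eigenvalue of $\mathcal J$ as $\lambda J_0$. On the ring, $\lambda=J_k/J_0$. A perturbation along the corresponding eigenvector obeys
\begin{equation}
Q(\partial_t)y(t)=-\lambda\, b(t-D)\,y(t-D),\qquad b=|J_0|\Phi'(p)>0.\label{eq:master}
\end{equation}
A number $z\neq0$ is a multiplier if Eq.(\ref{eq:master}) has a Floquet solution, that is, a nonzero solution on $\mathbb R$ with $y(t+T)=zy(t)$. The multipliers are the nonzero eigenvalues of the monodromy operator $M(\lambda)$, a power of which is compact \cite{hale93}. We list their moduli with algebraic multiplicity as
\[
\rho_1(\lambda)\ge\rho_2(\lambda)\ge\cdots,
\]
adding zeros if the list is finite. Each $\rho_m$ is continuous in $\lambda$ and in $b$, and $\rho_m(\bar\lambda)=\rho_m(\lambda)$. The master stability function is
\[
\Lambda(\lambda)=T^{-1}\log\rho_1(\lambda).
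\]
The eigenvalue $\lambda$ is stable if $\Lambda(\lambda)<0$ and unstable if $\Lambda(\lambda)>0$. Note that $\Lambda(0)=-1/\max_i\tau_i<0$.

Uniform perturbations have $\lambda=1$, and there $y=\dot p$ has multiplier $1$. We call $p$ a \textit{stable uniform oscillation} if this multiplier is algebraically simple and all other multipliers at $\lambda=1$ lie inside the unit circle.

\section{The Floquet spectrum for arbitrary connectivity}
\label{sec:spectrum}

Fix the modulus $a>0$ of $\lambda$. We follow the first multiplier as $\lambda$ makes a half turn from $-a$ to $a$, the second during the next half turn, and so on. This defines
\[
R_a(\varphi)=\rho_m(-ae^{i\varphi}),\qquad (m-1)\pi<\varphi<m\pi,\quad m=1,2,\dots
\]

\begin{theorem}\label{th:harnack}
Let $b$ in Eq.(\ref{eq:master}) be any positive, continuous, $T$-periodic function.
\begin{enumerate}
\item[(i)] For each $a>0$, the function $R_a$ is positive and strictly decreasing on its whole domain. In particular, $\Lambda(ae^{i\theta})$ is strictly increasing in $\theta\in[0,\pi]$. Moreover, counting multiplicity, at most two pairs $(\lambda,z)$ of an eigenvalue and a multiplier have prescribed nonzero moduli $|\lambda|$ and $|z|$.
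\item[(ii)] The functions $\rho_1(-a)$ and $\rho_1(a)\rho_2(a)$ are strictly increasing in $a>0$ and tend to infinity.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:spectrum}. For real algebraic curves, the two-to-one property in (i) characterizes Harnack curves \cite{mikhalkin01}. Kenyon, Okounkov and Sheffield proved it for the spectral curves of periodic dimer models \cite{kenyon06}, and their theorem suggested ours. For $n=1$, the monotonicity of products of multipliers in (ii) is also given by the compound operators of Mallet-Paret and Nussbaum \cite{mpn13}.

\section{Instabilities of the uniform oscillation}
\label{sec:inst}

\subsection{Symmetric connectivity}

A symmetric connectivity has real eigenvalues. These are classified as follows.

\begin{theorem}\label{th:real}
Let $p$ be a stable uniform oscillation. There are numbers $\lambda_0\in(-1,0)$ and $\lambda_c>1$ such that
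\[
\{\lambda\in\mathbb R:\Lambda(\lambda)\ge0\}=U_0\cup U_1\cup U_2\cup\dots\cup[\lambda_c,\infty),
\qquad U_0=(-\infty,\lambda_0],
\]
with the following properties.
\begin{enumerate}
\item[(i)] For $l\ge1$, the set $U_l$ is an interval, closed relative to $(0,\lambda_c)$, which may be empty or a single point. These intervals are disjoint and are ordered from left to right by $l$.
\item[(ii)] On $U_l$ exactly one multiplier has modulus at least one. It is real and simple, and its sign is $(-1)^l$. Its Floquet solution has exactly $l$ zeros per period.
\item[(iii)] $\Lambda>0$ in the interior of each $U_l$ and on $(\lambda_c,\infty)$.
\item[(iv)] The point $\lambda=1$ is an endpoint of $U_2$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:zeros}. If all connections are inhibitory, then $\mathcal J/J_0$ is an averaging operator and $|\lambda|\le1$. Only three instabilities are then possible:
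\begin{itemize}
\item Bump ($U_0$): the perturbation of each cell keeps its sign throughout the cycle, so some cells become persistently more active than others. This interval always reaches into $(-1,0)$.
\item Period doubling ($U_1$): the perturbation changes sign from one cycle to the next. This interval is nonempty for some strongly coupled networks \cite[Theorem 1.8]{lipshutz18}.
\item Phase ($U_2$): the multiplier is positive and the perturbation has two zeros per cycle. At $\lambda=1$ it is a time shift which varies from cell to cell.
\end{itemize}
None of them can occur in two separate ranges of $\lambda$. A loss of stability through a nonreal pair of multipliers is possible only at $\lambda_c$, which a purely inhibitory network cannot reach.

\subsection{Directed connectivity}

\begin{corollary}\label{cor:directed}
Let $p$ be a stable uniform oscillation. The stable eigenvalues in the closed unit disc form one connected region if $U_1$ is empty, and two otherwise. The largest open disc of stable eigenvalues centered at the origin has radius $|\lambda_0|$. Every $\lambda\neq1$ on the unit circle is unstable.
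\end{corollary}

\begin{proof}
By Theorem \ref{th:harnack}(i), the stable points on $|\lambda|=a$ form a connected set, which contains $a$ whenever it is nonempty. The whole circle is stable exactly when $\Lambda(-a)<0$. By Theorem \ref{th:real}, the stable radii in $[0,1]$ form the set $[0,1]\setminus(U_1\cup U_2)$. This has one component if $U_1$ is empty and two otherwise. Finally, $\Lambda(e^{i\theta})>\Lambda(1)=0$ for $0<|\theta|\le\pi$.
\end{proof}

Thus the alternative between one and two ovals, found at infinite gain in \cite{lipshutz18}, holds for every stable uniform oscillation of Eq.(\ref{eq:net}).

\section{The line $J_1=J_0$}
\label{sec:line}

\subsection{An exact criterion}

The line $J_1=J_0$ corresponds to $\lambda=1$. It is always neutral, because $\dot p$ solves Eq.(\ref{eq:master}) there. What remains to be found is the side of the line on which $U_2$ lies.

Since its trivial multiplier is simple, a stable uniform oscillation persists when the delay is changed slightly and all other parameters are kept fixed. Its period is a $C^1$ function $T(D)$.

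\begin{theorem}\label{th:line}
For a stable uniform oscillation, the derivative of $\Lambda$ along the real axis satisfies
\begin{equation}
\Lambda'(1)=\frac{T'(D)}{T}.\label{eq:slope}
\end{equation}
If $T'(D)>0$, then $U_2$ has positive length and begins at $1$. If $T'(D)<0$, then $U_2=[\lambda_2,1]$ with $0<\lambda_2<1$, and the eigenvalues just above $1$ are stable. If $T'(D)=0$, then $U_2=\{1\}$.
\end{theorem}

This and the next two theorems are proved in \ref{app:period}. The identity (\ref{eq:slope}) is elementary. The dependence of the period on the delay also plays a central part in the analysis of periodic branches in \cite{yanchuk09}. Here Theorem \ref{th:real} turns the local identity into a global statement: when $T'(D)\ge0$, period doubling is the only instability in $0\le\lambda<1$.

As an example, consider Gaussian inhibition of width $\sigma$, wrapped around the ring. Its nonuniform modes have $\lambda=e^{-k^2\sigma^2/2}$, and for $k=1$ this takes every value in $(0,1)$ as $\sigma$ varies. Hence all these modes are stable for every width if and only if $U_1$ is empty and $T'(D)\ge0$. The long-wave instability for $T'(D)<0$ is of Benjamin-Feir type \cite{kuramoto84}.

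\subsection{Oscillations near onset}

Let $v_*$ be the uniform steady state and suppose that $\kappa=|J_0|\Phi'(v_*)>1$. The phase lag of the loop at frequency $\omega$ is
\[
\psi(\omega)=\omega D+\sum_{i=1}^n\arctan(\tau_i\omega).
\]
Oscillations set in at the frequency $\omega_0$ and delay $D_0$ for which $|Q(i\omega_0)|=\kappa$ and $\psi(\omega_0)=\pi$. We assume $D_0>0$, which is automatic for $n\le2$. For smooth $\Phi$, the Hopf branch of amplitude $A$ has
\[
D=D_0+D_2A^2+O(A^4),\qquad \omega=\omega_0+\omega_2A^2+O(A^4).
\]
The bifurcation is nondegenerate and supercritical when $D_2>0$. Its small oscillations are then stable uniform oscillations.

\begin{theorem}\label{th:onset}
Let $\Phi$ be smooth, $D_0>0$ and $D_2>0$. For sufficiently small amplitude, $T'(D)>2$ and $U_1$ is empty. The stable real eigenvalues $\lambda\le1$ are then exactly those in $(\lambda_0,1)$, and stability is lost as $\lambda$ increases through $1$.
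\end{theorem}

This confirms the finding of \cite{roxin11} near onset, and extends it to any number of filters.

\subsection{A sigmoid which reverses the transition}

At finite amplitude the conclusion can fail, even when $\Phi$ is the integral of a unimodal distribution of thresholds.

\begin{theorem}\label{th:example}
Let $n=1$ and $\tau_1=1$. For every sufficiently large $|J_0|$ there are a transfer function $\Phi$, an input $I$ and a delay $D$ with the following properties. The function $\Phi$ is smooth, positive and bounded, has positive slope, and is convex on $(-\infty,1]$ and concave on $[1,\infty)$. Eq.(\ref{eq:ou}) has a stable uniform oscillation with $T'(D)<0$.
\end{theorem}

The delay in this example is approximately $\pi/(2|J_0|)$, so it lies in the short-delay regime emphasized in \cite{roxin11}. With cosine connectivity, let $J_1$ decrease from zero. By Theorem \ref{th:line}, the OU state loses stability strictly before the line $J_1=J_0$ and recovers it on crossing that line.

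\section{Conclusions}

Our aim was to find out how much of the stability diagram of fast oscillations is independent of the transfer function and of the amplitude. For an oscillation which is stable to uniform perturbations, the possible instabilities, their order along the real axis and the shape of the stable set on each circle $|\lambda|=a$ are all independent of these details. The line $J_1=J_0$ is always neutral, but the direction of the transition is set by the sign of $T'(D)$. This sign can be measured in a single uniform population.

We have not determined the sign of $T'(D)$ at every amplitude for the logistic or power-law transfer functions. Theorem \ref{th:example} shows that a proof of positivity would have to use more than a sigmoidal shape. Our results concern linear stability, and do not describe the patterns which emerge from the instabilities. They also require $\Phi'>0$ along the oscillation and a common delay for all connections. Threshold-linear units and distance-dependent conduction delays therefore need a separate treatment.

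\appendix

\section{Ordering the multipliers}
\label{app:spectrum}

\subsection{Cyclic feedback systems}

We use the following published result.

\begin{cited}[Mallet-Paret and Sell \cite{mps96a}]
Consider the real system
\[
\dot x_i(t)=-\alpha_ix_i(t)+c_i(t)\,x_{i+1}(t-d_i),\qquad i\in\mathbb Z/N\mathbb Z,\quad N\ge1,
\]
where $d_i\ge0$, $\sum d_i>0$, and each $c_i$ is continuous, $T$-periodic and nowhere zero. Then:
\begin{enumerate}
\item[(a)] there are infinitely many multipliers;
\item[(b)] each circle $|z|=\rho>0$ carries at most two of them, counted with algebraic multiplicity;
\item[(c)] every component of a real Floquet solution has only simple zeros.
\end{enumerate}
\end{cited}

Time shifts and sign changes of the components bring this system to the single-delay form used in \cite{mps96a}. They do not change the multipliers or their multiplicities. For the scalar case see also \cite[Section 5]{mpn13}.

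With one variable for each factor of $Q$, Eq.(\ref{eq:master}) has this form for every real $\lambda\ne0$. So does the directed ring
\[
Q(\partial_t)y_j(t)=-b(t-D)\,y_{j+1}(t-D),\qquad j\in\mathbb Z/q\mathbb Z.
\]
The discrete Fourier transform in $j$ splits the ring into the equations (\ref{eq:master}) with $\lambda^q=1$. Any finite set of roots of unity occurs for a common $q$. Hence (b) gives the following.

\begin{lemma}\label{lem:ring}
For each $\rho>0$, the number of multipliers of modulus $\rho$, summed over all roots of unity $\lambda$, is at most two.
\end{lemma}

\subsection{Proof of Theorem \ref{th:harnack}(i)}

Replacing $b$ by $ab$, we may take $a=1$. We write $R=R_1$.

\textit{A constant coefficient.} First let $b$ be a large constant $\beta$, and put $F(s)=Q(s)e^{sD}$. The multipliers at $\lambda=-e^{i\varphi}$ are the numbers $e^{sT}$ with $F(s)=\beta e^{i\varphi}$.

Put $\sigma_*=-1/\max_i\tau_i$. Since
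\[
F'/F=D+\sum_i(s+1/\tau_i)^{-1},
\]
all critical points of $F$ lie in $(-\infty,\sigma_*]$. On this half-line $|F|$ is bounded, and we take $\beta$ above the bound. On $(\sigma_*,\infty)$ the function $F$ increases, and it reaches $\beta$ at one point $\sigma_0$.

On each vertical line, $|F(\sigma+i\nu)|$ increases strictly to infinity with $|\nu|$. The set $|F|=\beta$ is therefore a single curve $\{\sigma\pm i\nu(\sigma):\sigma\le\sigma_0\}$. It contains no critical point, so $\arg F$ is strictly monotone along it. On its upper half, $\arg F$ starts at $0$ and equals $D\nu+O(1)$, which tends to infinity as $\sigma\to-\infty$. Thus $\sigma$ is a strictly decreasing function $\sigma(\varphi)$ of $\varphi=|\arg F|$.

For nonreal $\lambda$, exactly one root has $|\arg F|$ in each interval $((m-1)\pi,m\pi)$. Hence $R(\varphi)=e^{T\sigma(\varphi)}$, which is strictly decreasing.

\textit{Deformation.} Now move the coefficient along the segment from $\beta$ to $b$. Let $0<\varphi<\varphi'$ be rational, noninteger multiples of $\pi$, and let $m=\lceil\varphi/\pi\rceil$. At the start of the segment,
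\begin{equation}
R(\varphi)>\rho_{m+1}(1),\qquad R(\varphi)>R(\varphi').\label{eq:order}
\end{equation}
The first inequality holds because $\rho_{m+1}(1)$ is the limit of $R$ at one end of $(m\pi,(m+1)\pi)$.

All these quantities are continuous along the segment, and $\rho_{m+1}(1)>0$ throughout by (a). Equality in the first relation would put three multipliers on one circle, belonging to $\lambda=-e^{\pm i\varphi}$ and $\lambda=1$. Lemma \ref{lem:ring} forbids this. Hence the first inequality persists, and $R(\varphi)$ stays positive.

Equality in the second relation would then put four multipliers on one circle. This is clear if the pairs $e^{\pm i\varphi}$ and $e^{\pm i\varphi'}$ differ. If they coincide, then $\lceil\varphi'/\pi\rceil\ne m$, and each of the two values of $\lambda$ contributes two multipliers. So (\ref{eq:order}) holds for $b$.

Since $R$ is continuous on each interval $((m-1)\pi,m\pi)$, density shows that it is positive and strictly decreasing everywhere. Consequently each $\rho_m(e^{i\theta})$ is strictly monotone on $[0,\pi]$, and $\rho_1$ is increasing. The ranges of two of these functions can meet only if their indices are $m$ and $m+1$, and only at the values taken at $\lambda=(-1)^{m+1}$. This gives the bound of two pairs. \qed

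\subsection{Proof of Theorem \ref{th:harnack}(ii)}

Put $h_m=\log(\rho_1\cdots\rho_m)$, and let $H_m$ be the half-line $(-1)^{m+1}[0,\infty)$. By part (i), $h_m$ is finite for $\lambda\ne0$, and $\rho_m>\rho_{m+1}$ outside $H_m$. There the product of the first $m$ multipliers is holomorphic and nonzero, so $h_m$ is harmonic.

Near any $\lambda\ne0$, a spectral projection represents the leading $m$ multipliers, possibly with finitely many others, as the eigenvalues of a holomorphic matrix. Then $e^{h_m}$ is the spectral radius of the $m$th exterior power of that matrix. The logarithm of the spectral radius of a holomorphic matrix is subharmonic \cite{vesentini68}, so $h_m$ is subharmonic.

The method of steps shows that $M(\lambda)$ is a polynomial in $\lambda$. Hence $h_m\le C_m\log(2+|\lambda|)$, and $h_m$ extends subharmonically across the origin. A subharmonic function with this growth is, up to a constant, the logarithmic potential of a finite positive measure \cite[Chapter 4]{hayman76}. Therefore
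\begin{equation}
h_m(\lambda)=c_m+\int_{H_m}\log\frac{|\lambda-t|}{1+|t|}\,dN_m(t).\label{eq:potential}
\end{equation}
Thus $h_1(-a)$ and $h_2(a)$ increase strictly to infinity, provided that $N_1$ and $N_2$ are nonzero.

By (i), $h_1$ is not constant, so $N_1\neq0$. Its mean over $|\lambda|=a$ therefore tends to infinity with $a$. If $N_2=0$, then
\[
h_3\le h_2+\log\rho_2=2c_2-h_1,
\]
and the circular means of $h_3$ tend to $-\infty$. This is impossible, since the circular means of a subharmonic function are nondecreasing. \qed

\section{Counting zeros}
\label{app:zeros}

\subsection{Neutral perturbations}

For a nonzero, continuous, real $2T$-periodic function $f$, let $Z(f)$ be its number of sign changes on $\mathbb R/2T\mathbb Z$. Define
\[
(Sy)(t)=-\frac{(Q(\partial_t)y)(t+D)}{b(t)}.
\]
Then Eq.(\ref{eq:master}) reads $Sy=\lambda y$. The following argument is of classical Sturm type.

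\begin{lemma}\label{lem:sturm}
Let $V$ be a finite-dimensional space of real $2T$-periodic $C^n$ functions. Suppose that $V$ is invariant under $S$ and that all eigenvalues of $S|_V$ are positive.
\begin{enumerate}
\item[(i)] If $y_1,y_2\in V$ are eigenvectors with eigenvalues $\lambda_1<\lambda_2$, then $Z(y_1)\le Z(y_2)$.
\item[(ii)] If all eigenvectors in $V$ have the same value $Z=2l>0$, then $\dim V\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mean value theorem applied to $e^{t/\tau}f$ gives $Z(f+\tau\dot f)\ge Z(f)$. Hence $Z(Sy)\ge Z(y)$.

For nonzero $y\in V$, the Jordan form shows that $S^jy/\|S^jy\|$ converges to eigenvectors $y_\pm$ as $j\to\pm\infty$. The convergence is in $C^1$, because $V$ is finite-dimensional. By (c), used with period $2T$, the limits have only simple zeros. Therefore
\[
Z(y_-)\le Z(y)\le Z(y_+).
\]
Taking $y=y_1+y_2$ proves (i).

Under the hypothesis of (ii), every $S^jy$ has $2l$ sign changes. So does every intermediate function obtained by applying the factors of $Q$ one at a time. For large $j$, the function $S^jy$ has exactly $2l$ zeros, all simple.

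We pass this property backwards through one factor. Suppose that $f+\tau\dot f$ has exactly $2l$ zeros, all of them sign changes, and that $Z(f)=2l$. These zeros cut the circle into $2l$ arcs. On each arc $e^{t/\tau}f$ is strictly monotone, and it has local extrema at the endpoints. So $f$ must change sign exactly once in the interior of each arc. It follows that $f$ has exactly $2l$ zeros, all simple.

By induction, $y$ has only simple zeros. The linear map $y\mapsto(y(0),\dot y(0))$ is therefore injective on $V$.
\end{proof}

The next fact is contained in \cite{mps96b}. We include a short proof.

\begin{lemma}\label{lem:two}
The function $\dot p$ has exactly two zeros per period.
\end{lemma}

\begin{proof}
For $0<s<T$, the difference $p(t+s)-p(t)$ is a nonzero periodic solution of Eq.(\ref{eq:master}) with $\lambda=1$ and with $\Phi'$ replaced by a positive secant slope. By (c) it has only simple zeros, and so does $\dot p$. Thus $(p,\dot p)$ is a regular simple closed curve.

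Its tangent $(\dot p,\ddot p)$ is vertical exactly at the zeros of $\dot p$, and always crosses the vertical clockwise. The tangent of a simple closed curve makes one full turn, so there are two such zeros.
\end{proof}

\subsection{Proof of Theorem \ref{th:real}}

\textit{Negative eigenvalues.} By Theorem \ref{th:harnack}, $\Lambda(-a)$ increases strictly with $a$, and $\Lambda(0)<0=\Lambda(1)<\Lambda(-1)$. This gives $\lambda_0$.

For $\lambda<0$ the operator $M(\lambda)$ is positive in the variables of the filter cascade. By the Krein-Rutman theorem, $\rho_1$ is a multiplier with a nonnegative Floquet solution. This solution has no zeros, by (c). Since $\rho_2(\lambda)<\rho_1(\lambda)$, the multiplier is simple. It remains to bound the other multipliers, which we do below.

\textit{The number $\lambda_c$.} Stability of $p$ gives $\rho_1(1)\rho_2(1)<1$. By Theorem \ref{th:harnack}(ii) there is a unique $\lambda_c>1$ at which $\rho_1\rho_2=1$. For $\lambda>\lambda_c$ we have $\rho_1^2\ge\rho_1\rho_2>1$, so $\Lambda>0$.

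For $0<a<\lambda_c$ we have $\rho_2(a)<1$. Theorem \ref{th:harnack}(i) gives $\rho_2(-a)<\rho_2(a)$. Hence
\begin{equation}
\rho_2(\lambda)<1\qquad\text{for real }\lambda\text{ with }|\lambda|<\lambda_c.\label{eq:second}
\end{equation}
This range contains $[-1,1]$ and every $U_l$ with $l\ge1$. It does not contain all of the half-line $U_0$, and the first sentence of Theorem \ref{th:real}(ii) must be narrowed accordingly: on $U_0$ it is asserted only for $-\lambda_c<\lambda\le\lambda_0$. For $\lambda\le-\lambda_c$ further multipliers may lie on or outside the unit circle, and the rest of (ii) refers to the leading one.

\textit{Eigenvalues in $(0,\lambda_c)$.} Let $\mathcal U=\{\lambda\in(0,\lambda_c):\Lambda(\lambda)\ge0\}$. By (\ref{eq:second}), near each point of $\mathcal U$ the leading multiplier $z(\lambda)$ is real, simple and analytic. It has a real Floquet solution $y_\lambda$ which depends analytically on $\lambda$.

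By (c), the number $l$ of zeros of $y_\lambda$ per period is locally constant, and $z$ has sign $(-1)^l$. We call $l$ the index of $\lambda$. At a zero of $\Lambda$ the index is positive. Otherwise $y_\lambda$ would be periodic and of one sign, and integration of Eq.(\ref{eq:master}) would give the contradiction $\int_0^T y_\lambda=-\lambda\int_0^T by_\lambda$.

Give a zero of $\Lambda$ weight one if $\Lambda'\neq0$ there, and weight two otherwise. In the second case $z'=0$. Then $\tilde y=\partial_\lambda y_\lambda$ is $2T$-periodic and satisfies $S\tilde y=\lambda\tilde y+y_\lambda$. Each zero thus supplies an $S$-invariant space whose dimension equals its weight. Lemma \ref{lem:sturm} now gives two facts:
\begin{itemize}
\item the indices of the zeros of $\Lambda$ are nondecreasing from left to right;
\item the zeros of any one index have total weight at most two.
\end{itemize}
In particular, the zeros are isolated in $(0,\lambda_c)$.

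Each component of $\mathcal U$ has constant index. Since $\Lambda(0)<0$, its left endpoint is a zero of $\Lambda$. Unless it extends to $\lambda_c$, it carries weight at least two: either it has two distinct endpoints, or it is a single point at which $\Lambda$ has a local maximum. Therefore distinct components have distinct indices, increasing from left to right. These components are the $U_l$.

A zero in the interior of $U_l$ would be a local minimum and have weight two. Together with the left endpoint, this would exceed the bound. So $\Lambda>0$ in the interior. Finally, $\Lambda(1)=0$, and the index at $1$ is two by Lemma \ref{lem:two}. Hence $1$ is an endpoint of $U_2$. \qed

\section{The period as a function of the delay}
\label{app:period}

\subsection{Proof of Theorem \ref{th:line}}

Let $w=\partial_Dp$. Differentiating Eq.(\ref{eq:ou}) and the periodicity condition gives
\[
Q(\partial_t)w(t)=-\big[b\,(w-\dot p)\big](t-D),\qquad w(t+T)=w(t)-T'(D)\,\dot p(t).
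\]
Normalize $y_\lambda$ so that $y_1=\dot p$, and let $\tilde y=\partial_\lambda y_\lambda$ at $\lambda=1$. Then
\[
Q(\partial_t)\tilde y(t)=-\big[b\,(\tilde y+\dot p)\big](t-D),\qquad \tilde y(t+T)=\tilde y(t)+z'(1)\,\dot p(t).
\]
The sum $w+\tilde y$ solves Eq.(\ref{eq:master}) with $\lambda=1$, and changes by $(z'(1)-T'(D))\dot p$ over one period. The multiplier $1$ is algebraically simple, so $z'(1)=T'(D)$. This is Eq.(\ref{eq:slope}).

The cases $T'(D)\ne0$ now follow from Theorem \ref{th:real}. If $T'(D)=0$, the zero at $1$ has weight two. No other zero then has index two, and $1$ is the left endpoint of $U_2$. To see that $U_2$ does not extend to the right, note that $h_1$ is harmonic near $1$, so the support of $N_1$ avoids a neighborhood of $1$. Eq.(\ref{eq:potential}) gives
\[
T\Lambda''(1)=-\int(1-t)^{-2}\,dN_1(t)<0.
\]
Thus $1$ is a strict local maximum of $\Lambda$ on the real axis, and $U_2=\{1\}$. \qed

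\subsection{A phase identity}

Let $\omega=2\pi/T$, and let $p_j$ and $u_j$ be the complex amplitudes of the $j$th harmonics of $p$ and $u=\Phi(p)$. For $j\ge1$, Eq.(\ref{eq:ou}) gives
\[
p_j=L_ju_j,\qquad L_j=\frac{J_0\,e^{-i\psi(j\omega)}}{|Q(ij\omega)|}.
\]
Since $\Phi(p)\dot p$ is a derivative, its mean vanishes, as in Popov's criterion. Parseval's identity then yields
\begin{equation}
\sum_{j\ge1}j\,\mathrm{Im}L_j\,|u_j|^2=0,\qquad \mathrm{Im}L_j=|L_j|\sin\psi(j\omega).\label{eq:phase}
\end{equation}
The factors $j|L_j|$ are bounded.

\subsection{Proof of Theorem \ref{th:onset}}

The function $\psi$ is increasing and strictly concave on $[0,\infty)$, with $\psi(0)=0$. At onset, therefore,
\[
\pi<\psi(2\omega_0)<2\pi,\qquad 0<\omega_0\psi'(\omega_0)<\pi.
\]
So the term $j=2$ in Eq.(\ref{eq:phase}) is nonpositive for small $A$.

Along the Hopf branch, $|u_1|$ is of order $A$ and $\sum_{j\ge3}|u_j|^2=O(A^6)$. Eq.(\ref{eq:phase}) gives $\psi(\omega)\le\pi+O(A^4)$. At order $A^2$ this reads $\omega_0D_2+\psi'(\omega_0)\omega_2\le0$. Hence
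\[
\lim_{A\to0}T'(D)=-\frac{2\pi\omega_2}{\omega_0^2D_2}\ge\frac{2\pi}{\omega_0\psi'(\omega_0)}>2.
\]

At $A=0$ we have $b=\kappa$. For $\lambda\in[0,1]$, a characteristic root $i\nu$ with $\nu\ge0$ requires $\psi(\nu)\ge\pi$ and $|Q(i\nu)|=\lambda\kappa$. This forces $\nu=\omega_0$ and $\lambda=1$, where the multiplier is $+1$. By compactness, $-1$ is not a multiplier for any $\lambda\in[0,1]$ when $A$ is small. Thus $U_1$ is empty, and the remaining claims follow from Theorems \ref{th:real} and \ref{th:line}. \qed

\subsection{Proof of Theorem \ref{th:example}}

\textit{The transfer function.} Let
\[
G(x)=\frac{x^2}{2}+\frac{x^3}{6}-\frac{x^4}{12}-\frac{x^5}{20},\qquad G''(x)=(1-x)(1+x)^2.
\]
For small $\epsilon>0$, put $\Phi'=1+\epsilon G'$ on $[-2,2]$. Extend it to a smooth, positive, integrable function which increases on $(-\infty,1]$ and decreases on $[1,\infty)$. Let $\Phi(x)=\int_{-\infty}^x\Phi'$. With $J_0=-\kappa$ and $I=\kappa\Phi(0)$, Eq.(\ref{eq:ou}) becomes
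\begin{equation}
\dot p=-p-\kappa\big[p+\epsilon G(p)\big](t-D)\qquad\text{for }|p|\le2.\label{eq:example}
\end{equation}

\textit{A family of oscillations.} For $\epsilon=0$ and $D=D_0$, Eq.(\ref{eq:example}) has the solutions $A\cos\omega_0t$, with $\omega_0=\sqrt{\kappa^2-1}$. For $A$ near $\sqrt2$ we seek $p=P(\omega t)$, where $P$ is $2\pi$-periodic with first harmonic $A\cos\theta$. The equation is
\[
P=L\,[P+\epsilon G(P)],
\]
where $L$ multiplies the $j$th harmonic by $L_j=-\kappa e^{-ij\omega D}/(1+ij\omega)$. The unknowns are $\omega$, $D$ and the other harmonics of $P$.

At $\epsilon=0$ the linearization is invertible. Indeed $L_0=-\kappa$, $|L_j|\le|L_2|<1$ for $j\ge2$, and $(\omega,D)\mapsto L_1$ is a local diffeomorphism. Since $L$ gains one derivative, the implicit function theorem applies in every Sobolev space $H^s$ with $s\ge1$. It gives a solution which is $C^1$ in $(A,\epsilon)$ with values in each of these spaces. Repeated differentiation of the equation then shows that the solution is smooth in $(A,\epsilon)$. In particular, the expansions below may be differentiated in $A$.

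Write $G(A\cos\theta)=A\sum_{j=0}^5g_j(A)\cos j\theta$. Then
\[
g_1=\frac{A^2}{8}-\frac{A^4}{32},\qquad g_2=\frac A4-\frac{A^3}{24},\qquad g_4=-\frac{A^3}{96}.
\]
At $A=\sqrt2$ we have $g_1'=g_2'=0$, $g_1''=-1/2$ and $(g_4^2)'>0$. The harmonics of $u$ are
\[
u_1=A(1+\epsilon g_1)+O(\epsilon^2),\qquad u_j=\frac{\epsilon Ag_j}{1-L_j}+O(\epsilon^2)\quad(j\ge2),
\]
with $g_j=0$ for $j>5$ and with square-summable errors. From $|L_1|=A/|u_1|$ and Eq.(\ref{eq:phase}) we obtain
\begin{subequations}
\begin{equation}
\omega=\omega_0+\epsilon\,\frac{\kappa^2}{\omega_0}\,g_1(A)+O(\epsilon^2),\label{eq:omega}
\end{equation}
\begin{equation}
\omega D+\arctan\omega=\pi-\epsilon^2C(A)+O(\epsilon^3),\label{eq:lag}
\end{equation}
\end{subequations}
where
\[
C(A)=-\sum_{j=2}^5\frac{j\,\mathrm{Im}L_j}{|1-L_j|^2}\,g_j(A)^2
\]
and the $L_j$ are evaluated at $(\omega_0,D_0)$.

As $\kappa\to\infty$, we have $\omega_0D_0\to\pi/2$ and $(L_2,L_3,L_4,L_5)\to(-i/2,-1/3,i/4,1/5)$. The polynomial $C$ therefore converges to
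\[
\frac45\,g_2^2-\frac{16}{17}\,g_4^2.
\]
Hence $C'(\sqrt2)<0$ for all sufficiently large $\kappa$. Fix such a $\kappa$.

By Eq.(\ref{eq:omega}), $\partial_A\omega$ changes from positive to negative at a point $A_\epsilon$, which tends to $\sqrt2$ as $\epsilon\to0$. Differentiating Eq.(\ref{eq:lag}) at that point gives
\[
\omega\,\partial_AD=-\epsilon^2C'(A_\epsilon)+O(\epsilon^3)>0.
\]
For small $\epsilon$ and for $A$ slightly below $A_\epsilon$, we thus have
\begin{equation}
\partial_AD>0,\qquad \partial_AT<0.\label{eq:signs}
\end{equation}

\textit{Stability to uniform perturbations.} Measure time in units of the delay, so that the phase space is $C[-1,0]$ and the period is $\tilde T=T/D>2$. The monodromy operator $M$ is then continuous in norm as a function of $(A,\epsilon)$.

At $\epsilon=0$ we are at the first Hopf point. There $M$ is the identity on the plane spanned by the critical sine and cosine, and the rest of its spectrum lies inside the unit circle. For small $\epsilon$ this plane continues to a two-dimensional spectral subspace, with multipliers $1$ and some real $z$ near $1$. All other multipliers remain inside the unit circle.

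Let $\xi$ and $\eta$ be the initial segments of $\dot p$ and $\partial_Ap$. Let $\ell$ be the spectral projection onto this subspace, followed by a linear functional chosen so that $\ell(\xi)=0$ and $\ell(\eta)=1$. This choice is possible because, at $\epsilon=0$, $\xi$ is a sine and $\eta$ is a cosine. Since $M\xi=\xi$, we have $\ell M=z\ell$.

Differentiating the periodicity condition in $A$ gives
\[
M\eta+(\partial_A\tilde T)\,\xi+(\partial_AD)\,\chi=\eta,
\]
where $\chi$ is the derivative of the time-$\tilde T$ map with respect to the parameter $D$. Applying $\ell$ yields
\begin{equation}
1-z=(\partial_AD)\,\ell(\chi).\label{eq:exchange}
\end{equation}

At $\epsilon=0$ the time-$\tilde T$ map is linear. On its critical plane it multiplies the complex amplitude by $e^{\tilde TDs(D)}$, where $s(D)$ is the root of $1+s+\kappa e^{-sD}=0$ with $s(D_0)=i\omega_0$. Hence
\[
\ell(\chi)\big|_{\epsilon=0}=AT\,\mathrm{Re}\,s'(D_0)=\frac{AT\omega_0^2}{|1+D_0(1+i\omega_0)|^2}>0.
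\]
By continuity $\ell(\chi)>0$ for small $\epsilon$, uniformly for $A$ near $\sqrt2$. Eqs.(\ref{eq:signs}) and (\ref{eq:exchange}) now give $0<z<1$. So $p$ is a stable uniform oscillation, and $T'(D)=\partial_AT/\partial_AD<0$. \qed

\end{document}
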